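# How Many Linear Transformations Does Attention Need? A Sharp Threshold and Sharp Rates for Universal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms the layer $Z\mapsto\sum_{h=1}^H P_hZQ_h+R$ needs for the single attention head after it to be a universal approximator on $d\times n$ inputs. For self-attention the answer is exactly $\lceil\min(d,n)/2\rceil$. For cross-attention it is $\min(d,n)$ on each input. The main observation is that every self-attention query is blind to $(d-H)(n-H)$ input directions when $H<\min(d,n)$. For $\min(d,n)/2\le H<\min(d,n)$, we prove that reading $M$ queries gives worst-case error of exact order $M^{-s/((d-H)(n-H))}$ on $C^s$ targets, in every $L_p$-norm. We also find the exact order for cross-attention. The lower bounds allow any number of keys, any width and any weights. Below the threshold we compute the least possible error under Gaussian inputs. For the target $z_{11}\cdots z_{kk}$, it equals the probability that a random permutation of $k$ letters has an increasing subsequence longer than $2H$.

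## 1 Introduction

We measure how much linear preprocessing one attention head needs in order to be universal, and how the head can compensate for having less.

Liu, Hu, Song and Liu [1] show that one softmax head approximates every continuous sequence-to-sequence map if it follows a *layer of sum of linear transformations*,
$$\mathrm{Linear}(Z)=\sum_{h=1}^H P_hZQ_h+R .$$
They view each query as selecting a cell of a max-affine partition of the input domain. The number $H$ of summands is unrestricted. Their self-attention construction is written with $n$ summands per grid point, and these can be regrouped into $d$.

The number $H$ measures how far this layer is from an ordinary embedding. With $H=1$, it embeds features, mixes tokens, and adds positional information. With large $H$, it is an arbitrary affine map of the flattened input. We therefore ask:

> What is the least $H$ for which attention is universal, and what does it cost to work near that value?

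The cost is paid in $M$, the number of queries whose outputs are read. In the language of [1], this is the number of partitions that are added together. For self-attention there are three regimes.

| Number of summands | Approximation power |
|---|---|
| $H<\frac12\min(d,n)$ | Not universal at any size |
| $\frac12\min(d,n)\le H<\min(d,n)$ | Universal; error $\epsilon$ on $C^s$ targets takes $M\asymp\epsilon^{-(d-H)(n-H)/s}$ |
| $H\ge\min(d,n)$ | Universal with one query per output token |

The last row is essentially the construction of [1]. The first two rows are the subject of this paper.

**Contributions.**

- **Exact Thresholds.** Self-attention is universal if and only if $2H\ge\min(d,n)$. Cross-attention is universal if and only if both linear layers have at least $\min(d,n)$ summands.
- **Sharp Trade-Off between Summands and Queries.** We prove matching upper and lower rates in $M$ for both architectures, without logarithmic gaps. We assume neither bounded weights nor continuous selection of weights.
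- **Exact Error below the Threshold.** We give the least Gaussian mean-square error of self-attention for every square-integrable target. For a diagonal monomial of degree $k$, it undergoes a Tracy–Widom transition at $H=\sqrt k$.

**Organization.** Section 2 fixes the model. Section 3 describes what a query can see. Section 4 gives the thresholds and rates, and Section 5 treats the non-universal regime. The appendix contains complete proofs.

### Related Work

**Universal Approximation.** Transformers with feed-forward layers are universal [3, 4], and recent work gives rates for them [5, 6, 7]. De Feo [7] obtains the optimal rate in the parameter count under continuous parameter selection. Attention-only universality is proved in [1, 2] with the help of linear maps that act across tokens. Our realization step uses the nearest-anchor construction of [1]. We know of no earlier lower bound on the number of summands.

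**Limitations of One Attention Layer.** Lower bounds on the size of one layer appear in [8, 9], and [10] derives linear dependences among the outputs of a one-layer model. Closest to us, Amsel, Yehudai and Bruna [11] trade the rank of the key and query matrices against the number of heads. We borrow their view of attention weights as arbitrary functions of partial information about the input. Here the key and query matrices are unrestricted, and the bottleneck is the preceding layer.

**Ridge Functions.** Density of ridge functions is decided by the homogeneous polynomials that vanish on their directions [12, 13]. Maiorov [14] found the sharp rate for sums of $M$ ridge functions by counting sign patterns of polynomial moments. Geuchen, Salanevich, Schavemaker and Voigtlaender [15] proved the rate $M^{-s/(m-\ell)}$ for functions of $\ell$ linear forms on $\mathbb R^m$.

We follow Maiorov's strategy, but neither bound of [15] applies to attention. Their upper bound chooses the linear forms freely, which attention cannot do. Their lower bound needs linear inner maps, while attention has quadratic scores and input-dependent values. Lemma B.2 supplies the missing step.

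## 2 Preliminaries

**Notation.** For matrices, $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, and $\|\cdot\|_p$ is the entrywise norm. We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. For a polynomial $q$, the operator $q(\partial)$ is obtained by replacing each variable with its partial derivative. Constants $C$, and those implied by $\asymp$, depend only on $d$, $n$, the numbers of summands and the smoothness $s$.

**Attention Layers.** We use the model of [1]. For $X_K,X_Q\in\mathbb R^{D\times N}$, let
$$\mathrm{Attn}(X_K,X_Q)=W_VX_K\,\mathrm{Softmax}\big((W_KX_K)^\top W_QX_Q\big)\,W_O .$$
Softmax acts on columns, $W_K,W_Q\in\mathbb R^{d_{\rm Attn}\times D}$, $W_V\in\mathbb R^{d\times D}$ and $W_O\in\mathbb R^{N\times n}$. Query $j$ is *read* if row $j$ of $W_O$ is nonzero.

**Network Classes.** A layer $\mathrm{Linear}:\mathbb R^{d\times n}\to\mathbb R^{D\times N}$ with $H\ge1$ summands has parameters $P_h\in\mathbb R^{D\times d}$, $Q_h\in\mathbb R^{n\times N}$ and $R\in\mathbb R^{D\times N}$.

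- $\mathcal S(H,M)$ consists of the maps $Z\mapsto\mathrm{Attn}(\mathrm{Linear}(Z),\mathrm{Linear}(Z))$ with $H$ summands and at most $M$ read queries.
- $\mathcal C(H_K,H_Q,M)$ consists of the maps $(Z_K,Z_Q)\mapsto\mathrm{Attn}(\mathrm{Linear}_K(Z_K),\mathrm{Linear}_Q(Z_Q))$ with $H_K$ and $H_Q$ summands and at most $M$ read queries.

The sizes $D,N,d_{\rm Attn}$ are arbitrary, and $M=\infty$ denotes the union over all $M$. We write the whole input as $z\in\mathbb R^m$, where $m=dn$ or $m=2dn$. Statements covering both models use cross-attention notation. For self-attention, set $Z_K=Z_Q=Z$ and $H_K=H_Q=H$.

**Approximation Error.** A class $\mathcal N$ is *universal* if it is dense in $C(\Omega;\mathbb R^{d\times n})$ for every compact $\Omega\subset\mathbb R^m$. It is *obstructed* if some polynomial map has positive $L_1(\Omega)$-distance from $\mathcal N$ for every compact $\Omega$ with nonempty interior.

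Fix an integer $s\ge1$. Let $\mathcal F_s$ be the set of $C^s$ maps $[-1,1]^m\to\mathbb R^{d\times n}$ whose partial derivatives of orders $0,\dots,s$ are entrywise bounded by $1$. Put
$$\mathcal E_p(\mathcal N)=\sup_{f\in\mathcal F_s}\ \inf_{F\in\mathcal N}\|f-F\|_{L_p([-1,1]^m)} .$$

## 3 Attention as a Sum of Partitions with Blind Directions

We first isolate the contribution of one query to one output entry.

**Definition 3.1 (Unit).** A *unit* is a function
$$F(z)=\sum_{i=1}^N\big(\langle A_i,Z_K^\top V\rangle+v_i\big)\,\omega_i(z),\qquad \omega_i=\frac{e^{S_i}}{\sum_{l}e^{S_l}},$$
with scores
$$S_i(z)=\big\langle A_i,\,Z_K^\top\psi(Z_QB)\big\rangle+b_i(Z_QB).\tag{3.1}$$
Here $N$ is arbitrary, $A_i\in\mathbb R^{n\times H_K}$, $B\in\mathbb R^{n\times H_Q}$, $V\in\mathbb R^{d\times H_K}$ and $v_i\in\mathbb R$. The maps $\psi:\mathbb R^{d\times H_Q}\to\mathbb R^{d\times H_K}$ and $b_i:\mathbb R^{d\times H_Q}\to\mathbb R$ are affine.

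### 3.1 Each Query Sees Two Projections of the Input

**Proposition 3.1 (Normal Form).** Every output entry of a network with $M$ read queries is a sum of $M$ units.

*Proof Sketch.* Token $i$ depends only on $H$ linear combinations $ZA_i$ of the input tokens. The linear map applied to these combinations is the same for all tokens, so it can be moved onto the query. Appendix A.1 has the computation. ∎

In self-attention, the weights $\omega_i$ therefore do not change when $Z$ moves by any $X$ with
$$XB=0,\qquad X^\top\psi(ZB)=0 .$$
These *blind directions* form a space of dimension at least $(d-H)_+(n-H)_+$. Adding keys does not shrink this space, but it does vary with $Z$.

### 3.2 Attention Realizes Sums of Functions of Two Projections

**Proposition 3.2 (Realization).** For $j\in[T]$, let $U_j\in\mathbb R^{d\times H_K}$ and $B_j\in\mathbb R^{n\times H_Q}$, and let $g_j$ be continuous with values in $\mathbb R^{d\times n}$. Then
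$$f(z)=\sum_{j=1}^T g_j(Z_K^\top U_j,\ Z_QB_j)$$
is a locally uniform limit of networks with at most $nT$ read queries. If the $g_j$ are bounded, these networks can be chosen uniformly bounded on $\mathbb R^m$.

*Proof Sketch.* Each query receives its own keys, which form a fine max-affine partition of the space of pairs $(Z_K^\top U_j,Z_QB_j)$. The values assign $g_j$ to the cells, and $W_O$ adds the results. The construction is in Appendix A.2. ∎

For self-attention, the linear functions of $(Z^\top U,ZB)$ have the form $\langle Uw'^\top+w''B^\top,Z\rangle$. The direction has rank up to $2H$, with $H$ coming from the key and $H$ from the query. This explains the factor two in the threshold.

### 3.3 Attention Satisfies Determinantal Identities

Quadratic scores and input-dependent values might seem to give access to higher ranks. They do not.

**Proposition 3.3 (Rank Obstruction).** Let $q$ be a homogeneous polynomial on $\mathbb R^{d\times n}$ that vanishes on all matrices of rank at most $r$. Let $F$ be a unit.

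- For self-attention, $q(\partial_Z)F=0$ if $2H\le r$.
- For cross-attention, $q(\partial_{Z_K})F=0$ if $H_K\le r$, and $q(\partial_{Z_Q})F=0$ if $H_Q\le r$.

*Proof Sketch.* A unit is a derivative of a log-sum-exp, as in the Hopfield view of attention [16]. To any finite order at a point, this log-sum-exp agrees with a sum of ridge functions whose directions have rank at most $r$. Appendix A.3 gives the details. ∎

## 4 Sharp Thresholds and Rates for Single-Layer, Single-Head Attention

### 4.1 Self-Attention Needs Half of the Smaller Dimension

**Theorem 4.1 (Three Regimes of Self-Attention).** Let $c=(d-H)_+(n-H)_+$.

1. If $2H<\min(d,n)$, then $\mathcal S(H,\infty)$ is obstructed.
2. If $2H\ge\min(d,n)$ and $c>0$, then $\mathcal S(H,\infty)$ is universal, and for all $M\ge1$ and $1\le p\le\infty$,
$$\mathcal E_p\big(\mathcal S(H,M)\big)\asymp M^{-s/c}.$$
3. If $c=0$, then $\mathcal S(H,n)$ is universal.

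In [1], the matrix $W_O$ only selects and rescales $n$ columns. Theorem 4.1 shows that the threshold for such networks is exactly $\min(d,n)$. Allowing $W_O$ to add columns halves it.

**Overview of Proof Strategy.**

- **Step 1: Obstruct.** Apply Proposition 3.3 to a minor of size $2H+1$.
- **Step 2: Cover.** Construct a $c$-parameter family of pairs $(U,B)$ that together see a dense set of directions. A grid of $(k+1)^c$ pairs then generates all polynomials of degree $k$.
- **Step 3: Average along Blind Directions.** Show that the degree-$k$ moments of a unit lie in a subspace of dimension $O(k^{m-c})$. This subspace depends algebraically on a bounded number of parameters.
- **Step 4: Count Signs.** There are order $k^m$ localized moments. If $M$ is a small multiple of $k^c$, then $M$ units cannot match their signs for every target.

Appendix B carries out these steps.

### 4.2 Cross-Attention Needs All of the Smaller Dimension

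**Theorem 4.2 (Three Regimes of Cross-Attention).** Let $c=n(d-H_K)_++d(n-H_Q)_+$.

1. If $\min(H_K,H_Q)<\min(d,n)$, then $\mathcal C(H_K,H_Q,\infty)$ is obstructed.
2. If $\min(H_K,H_Q)\ge\min(d,n)$ and $c>0$, then $\mathcal C(H_K,H_Q,\infty)$ is universal, and for all $M\ge1$ and $1\le p\le\infty$,
$$\mathcal E_p\big(\mathcal C(H_K,H_Q,M)\big)\asymp M^{-s/c}.$$
3. If $c=0$, then $\mathcal C(H_K,H_Q,n)$ is universal.

*Proof Sketch.* Keys and queries now act on different matrices, so their ranks no longer add. Otherwise the same four steps apply. Appendix B proves both theorems together. ∎

**Remark 4.1 (Several Heads).** Our lower bounds are proved for arbitrary sums of units. They therefore hold for sums of heads, each with its own linear layers, when $M$ counts the read queries of all heads. Conversely, applying Proposition 3.2 to one term at a time attains the upper bounds with $O(M)$ heads whose $W_O$ only selects columns.

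## 5 Extension below the Threshold

We now measure how much self-attention loses when it is not universal. Let $Z$ have independent standard Gaussian entries. For a square-integrable scalar target $f$, define
$$\mathcal R_H(f)=\inf_{F\in\mathcal S(H,\infty)}\mathbb E\big(f(Z)-F(Z)_{1,1}\big)^2 .$$

Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$, with inner product $[p,q]=p(\partial)q$. Let $\mathcal I_k\subset\mathcal H_k$ consist of those that vanish on all matrices of rank at most $2H$.

Write $\mathrm{He}(q)$ for the result of replacing each power $z_{ab}^e$ in $q$ with the monic Hermite polynomial $\mathrm{He}_e(z_{ab})$. This map is an isometry from $\mathcal H_k$ into Gaussian $L_2$. Every $f$ has an orthogonal expansion $f=\sum_k\mathrm{He}(f_k)$ with $f_k\in\mathcal H_k$.

**Theorem 5.1 (Exact Irreducible Error).**
$$\mathcal R_H(f)=\sum_{k\ge0}\big\|\mathrm{proj}_{\mathcal I_k}f_k\big\|^2 .$$
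In particular, every minor of $Z$ of size greater than $2H$ is uncorrelated with every network output.

**Corollary 5.1.1 (Increasing Subsequences).** Let $k\le\min(d,n)$, and let $\mathrm{LIS}_k$ be the length of a longest increasing subsequence of a uniformly random permutation of $[k]$. Then
$$\mathcal R_H(z_{11}z_{22}\cdots z_{kk})=\Pr[\mathrm{LIS}_k>2H].$$

*Proof Sketch.* Propositions 3.2 and 3.3 identify the closure of the network class. For the monomial, the projection reduces to a dimension count in the group algebra of $S_k$. The link between that count and increasing subsequences is classical [17, 18]. Both proofs are in Appendix C. ∎

The monomial has variance $1$. With $H=1$, the least error on $z_{11}z_{22}z_{33}$ is exactly $1/6$. Baik, Deift and Johansson [19] proved that $(\mathrm{LIS}_k-2\sqrt k)/k^{1/6}$ converges in law to the Tracy–Widom distribution $F_2$. Hence, as $k\to\infty$ with $d,n\ge k$ and $H=\lfloor\sqrt k+\tfrac t2k^{1/6}\rfloor$, the least error tends to $1-F_2(t)$.

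## 6 Concluding Remarks

The number of summands decides both whether one attention head is universal and how many queries it must read.

**Key Insights and Results.**

- **Rank Decides Universality.** Self-attention reaches directions of rank $2H$. Cross-attention reaches ranks $H_K$ and $H_Q$ on its two inputs.
- **Blind Dimension Decides the Rate.** If each query misses $c>0$ directions in a universal model, the error is of order $M^{-s/c}$.
- **Max-Affine Reassignment Is Order-Optimal.** Our upper bounds use only affine scores and constant values. Quadratic scores and input-dependent values improve neither the threshold nor the order.

**Limitations.** We count queries and summands. The upper bounds do not control the number of keys, the width or the weights, and the constants depend on $d$ and $n$. The results concern one attention layer without a feed-forward block, and say nothing about training.

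**Implications and Future Work.** It remains open to find the rate when the number of keys is also limited. Another question is how layer normalization changes the threshold, since our normal form does not cover it.

---

# Appendix

We repeatedly use the fact that the $e$-th powers of linear forms span the homogeneous polynomials of degree $e$.

## A Proofs of Results in Section 3

### A.1 Proof of Proposition 3.1

For the key layer, set $A_i=[Q_1e_i,\dots,Q_{H_K}e_i]$ and define the linear map $\mathsf P(Y)=\sum_hP_hYe_h$. Its $i$-th output token is $\mathsf P(Z_KA_i)+r_i$, where $r_i=Re_i$.

Fix a query $j$. By the same computation for the query layer, its token is $y(Z_QB)$ for some $B\in\mathbb R^{n\times H_Q}$ and some affine map $y$. Put $W=W_K^\top W_Q$, and let $\mathsf P^*$ be the adjoint of $\mathsf P$. The score of key $i$ is
$$\big\langle Z_KA_i,\ \mathsf P^*Wy(Z_QB)\big\rangle+r_i^\top Wy(Z_QB).$$
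This is (3.1) with $\psi=\mathsf P^*Wy$ and $b_i=r_i^\top Wy$.

Coordinate $a$ of the $i$-th value is $\langle A_i,Z_K^\top V\rangle+v_i$, with $V=\mathsf P^*W_V^\top e_a$ and $v_i=e_a^\top W_Vr_i$. So each entry of column $j$, before multiplication by $W_O$, is a unit. Scalar multiples of units are units, and $W_O$ combines at most $M$ columns. ∎

### A.2 Proof of Proposition 3.2

Split each $g_j$ into its columns. After relabeling,
$$f=\sum_{j=1}^{M}(g_j\circ\phi_j)\,e_{t_j}^\top,\qquad \phi_j(z)=(Z_K^\top U_j,\ Z_QB_j),$$
where $M=nT$, $t_j\in[n]$, and each $g_j$ takes values in $\mathbb R^d$.

**Anchors.** Fix a compact $\Omega$ and $\epsilon>0$, and let $\Omega'=\bigcup_j\phi_j(\Omega)$. Choose $\delta>0$ so that each $g_j$ varies by at most $\epsilon$ between points of $\Omega'$ at distance at most $\delta$. Take a $\delta/2$-net $w_\alpha=(w'_\alpha,w''_\alpha)$, $\alpha\in[G]$, in $\Omega'$.

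**Construction of Linear.** We use one token for each $j\in[M]$ and one for each $(j,\alpha)\in[M]\times[G]$.

For any matrices $A_i\in\mathbb R^{n\times H}$, a layer with $H$ summands can output the tokens $(ZA_i,e_i)\in\mathbb R^{dH}\times\mathbb R^N$. To do so, let $P_h$ embed $\mathbb R^d$ as the $h$-th block, set $Q_he_i=A_ie_h$, and let $R$ hold the vectors $e_i$.

For self-attention, take $A_{(j,\alpha)}=w'_\alpha$ and $A_j=B_j$. For cross-attention, use the first choice in $\mathrm{Linear}_K$ and the second in $\mathrm{Linear}_Q$. Set the remaining $A_i$ to zero, and pad with zero rows to a common $D$.

**Construction of Attn.** Choose $W_K^\top W_Q$ so that the score of a key $(Y,x)$ against a query $(Y',x')$ is the bilinear form
$$\tau\Big(\sum_jx'_j\langle Y,U_j\rangle+\sum_{j,\alpha}x_{(j,\alpha)}\langle w''_\alpha,Y'\rangle+x^\top\Gamma x'\Big).$$
Here $\tau>0$, $\Gamma_{(j,\alpha),j}=-\frac12\|w_\alpha\|_2^2$, and all other entries of $\Gamma$ equal $-\Lambda$. Let $W_V$ send $(Y,x)$ to $\sum_{j,\alpha}x_{(j,\alpha)}g_j(w_\alpha)$. Let row $j$ of $W_O$ be $e_{t_j}^\top$ for $j\in[M]$, and let the other rows vanish.

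**Estimation of the Error.** Against query $j$, key $(j,\alpha)$ has score
$$\tau\big(\langle w_\alpha,\phi_j(z)\rangle-\tfrac12\|w_\alpha\|_2^2\big).$$
As $\Lambda\to\infty$, the weights of all other keys tend to zero uniformly on $\Omega$. The limiting weights are proportional to $\exp(-\frac\tau2\|\phi_j(z)-w_\alpha\|_2^2)$.

Some anchor lies within $\delta/2$ of $\phi_j(z)$. So the anchors farther than $\delta$ have total limiting weight at most $Ge^{-3\tau\delta^2/8}$. Taking first $\tau$ and then $\Lambda$ large makes column $j$ differ from $g_j\circ\phi_j$ by at most $2\epsilon$ on $\Omega$. The total error is at most $2M\epsilon$.

Finally, each column is a convex combination of the values. The network is therefore bounded by $M\max_j\sup\|g_j\|_\infty$ on all of $\mathbb R^m$. ∎

### A.3 Proof of Proposition 3.3

**Step 1: Functions of One Projection.** We claim that $q(\partial)$ annihilates $h(ZB')$ whenever $h$ is smooth and $B'$ has at most $r$ columns.

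The value of $q(\partial)[h(ZB')]$ at a point depends on finitely many derivatives of $h$. We may thus replace $h$ with a Taylor polynomial, and then with a power of a linear form. Now $h(ZB')=\langle X,Z\rangle^e$ with $X=wB'^\top$ of rank at most $r$. Since $q$ is homogeneous, $q(\partial)\langle X,Z\rangle^e$ is a multiple of $q(X)=0$.

The same argument applies to $h(Z^\top U)$ when $U$ has at most $r$ columns.

**Step 2: Functions of the Two Coupled Projections.** Let $2H\le r$, and consider $h(ZB,\ Z^\top\psi(ZB))$ with $h$ smooth and $\psi$ affine. As in Step 1, we may assume that $h$ is a polynomial. By linearity, we may take $h(Y,Y')=h_0(Y)\langle A,Y'\rangle^e$ with $A\in\mathbb R^{n\times H}$. The function becomes
$$h_0(ZB)\,\big\langle ZA,\psi(ZB)\big\rangle^e .$$
It depends only on $Z[B,A]$, and $[B,A]$ has $2H$ columns. By Step 1, $q(\partial)$ annihilates it.

**Step 3: Units.** Define
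$$\Phi(t,z)=\log\sum_i\exp\Big(\big\langle A_i,\ Z_K^\top(\psi(Z_QB)+tV)\big\rangle+b_i(Z_QB)+tv_i\Big).$$
Then $\Phi$ is smooth and $F=\partial_t\Phi|_{t=0}$.

For self-attention, Step 2 applies to $\Phi(t,\cdot)$ for each $t$, with the affine map $\psi+tV$. For cross-attention, $\Phi(t,\cdot)$ is a function of $Z_QB$ when $Z_K$ is fixed. When $Z_Q$ is fixed, it is a function of $Z_K^\top U$ with $U=\psi(Z_QB)+tV$. Step 1 applies in both cases. Differentiating the resulting identities in $t$ proves the proposition. ∎

## B Proofs of Results in Section 4

Throughout, $c$ is the number defined in the relevant theorem.

### B.1 Proof of the Obstruction

Let $r=2H$ for self-attention and $r=\min(H_K,H_Q)$ for cross-attention. In the second case, the variables $z_{ab}$ below belong to an input whose layer has $r$ summands.

Since $r<\min(d,n)$, we can take $q$ to be the leading minor of size $r+1$. The target $f=z_{11}\cdots z_{r+1,r+1}$ satisfies $q(\partial)f=1$. By Propositions 3.1 and 3.3, every output entry $F$ satisfies $q(\partial)F=0$.

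Let $\chi$ be smooth, compactly supported in the interior of $\Omega$, and of integral $1$. Integration by parts gives $\int(f-F)\,q(-\partial)\chi=1$. Hence
$$\|f-F\|_{L_1(\Omega)}\ge1/\|q(\partial)\chi\|_{L_\infty}.$$
This proves part 1 of both theorems. ∎

### B.2 Proof of Universality and the Upper Bounds

**Lemma B.1 (Covering).** Under the hypotheses of part 2 or part 3, every polynomial of degree at most $k$ on $\mathbb R^m$ is a sum of $(k+1)^c$ terms $g(Z_K^\top U,\ Z_QB)$ with $g$ polynomial.

*Proof.* We first construct $U_\Theta$ and $B_\Theta$, affine in $\Theta\in\mathbb R^c$, with the following property. For the linear maps $\phi_\Theta(z)=(Z_K^\top U_\Theta,Z_QB_\Theta)$, the ranges of the adjoints $\phi_\Theta^*$ have dense union in $\mathbb R^m$.

**Self-Attention.** Here $\phi^*(w',w'')=Uw'^\top+w''B^\top$. Transposing exchanges the roles of $U$ and $B$, so assume $d\le n$. If $H\ge d$, take $U=[I_d,0]$ and $B=0$. Otherwise $0<d-H\le H$, and we take
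$$U=\begin{bmatrix}I_H\\0\end{bmatrix},\qquad B_\Theta^\top=\begin{bmatrix}I_{d-H}&0&\Theta\\0&I_{2H-d}&0\end{bmatrix},\qquad\Theta\in\mathbb R^{(d-H)\times(n-H)} .$$
Given $X\in\mathbb R^{d\times n}$, split its bottom $d-H$ rows as $[X_1,X_2,X_3]$, with widths $d-H$, $2H-d$ and $n-H$. If $X_1$ is invertible, put $\Theta=X_1^{-1}X_3$. Then these rows equal $[X_1,X_2]B_\Theta^\top$. The term $Uw'^\top$ supplies arbitrary top $H$ rows, so $X$ lies in the range of $\phi_\Theta^*$.

**Cross-Attention.** Here $\phi^*(w',w'')=(Uw'^\top,\ w''B^\top)$. If $H_K\ge d$, take $U=[I_d,0]$. Otherwise $n\le H_K<d$. Let $U$ have top block $I_{H_K}$ and bottom block $[\Theta_K,0]$, with $\Theta_K\in\mathbb R^{(d-H_K)\times n}$. Every matrix with an invertible top $n\times n$ block then equals $Uw'^\top$ for some $\Theta_K$ and $w'$.

Choose $B$ in the same way, with $H_Q$ in place of $H_K$ and with $d,n$ exchanged. Together these choices use $c$ parameters.

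**From the Family to a Grid.** Fix $e\le k$. Let $\lambda$ be a linear functional on homogeneous polynomials of degree $e$. Suppose it annihilates $\langle w,\phi_\Theta(\cdot)\rangle^e$ for all $w$ and all $\Theta\in\{0,\dots,k\}^c$.

Put $q(x)=\lambda(\langle x,\cdot\rangle^e)$. For each $w$, the polynomial $\Theta\mapsto q(\phi_\Theta^*w)$ has degree at most $k$ and vanishes on the grid. It therefore vanishes identically. By density $q=0$, and so $\lambda=0$. Thus these powers span all homogeneous polynomials of degree $e$. ∎

By Lemma B.1 and Proposition 3.2, every polynomial map of degree at most $k$ is a locally uniform limit of networks with $n(k+1)^c$ read queries. The pairs $(U,B)$ do not depend on the polynomial, so all output entries share them. The Weierstrass theorem now gives universality in part 2. When $c=0$, it gives part 3.

For the rate we use Jackson's theorem (see [20]): for $k\ge1$, each $f\in\mathcal F_s$ is within $Ck^{-s}$ of a polynomial map of degree at most $k$, uniformly on the cube. If $M\ge2^cn$, take $k=\lfloor(M/n)^{1/c}\rfloor-1$. For smaller $M$, use the zero network. In both cases $\mathcal E_p\le CM^{-s/c}$. ∎

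### B.3 Proof of the Lower Bounds

Assume $c\ge1$ and put $\ell=m-c\ge1$. Let $\mathbb B\subset\mathbb R^m$ be the ball of radius $1/2$ about the origin. For a unit, let $\theta\in\mathbb R^u$ list the entries of $B$ and the coefficients of $\psi$. The length $u$ does not depend on the number of keys.

#### Part 1: The Blind Directions

We define a linear map $J_\theta(z):\mathbb R^m\to\mathbb R^\ell$ and a coordinate subspace $\Sigma\subset\mathbb R^m$ of dimension $\ell$.

For self-attention, let
$$J_\theta(Z)X=\big(XB,\ \text{the last $n-H$ rows of }X^\top\psi(ZB)\big).$$
Let $\Sigma$ consist of the matrices whose lower right $(d-H)\times(n-H)$ block is zero.

For cross-attention, let
$$J_\theta(z)(X_K,X_Q)=\big(X_QB,\ X_K^\top\psi(Z_QB)\big).$$
Replace the first component by $X_Q$ if $H_Q\ge n$, and the second by $X_K$ if $H_K\ge d$. Let $\Sigma$ consist of the pairs with $X_K$ supported on its first $\min(H_K,d)$ rows and $X_Q$ on its first $\min(H_Q,n)$ columns.

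In both cases the entries of $J_\theta(z)$ are polynomials of degree at most $3$ in $(\theta,z)$. Call $\theta$ *regular* if each of $B$ and $\psi(0)$ that has more rows than columns has an invertible top square block. Regular parameters are dense, and they have three properties.

**(J1)** The first component $J'$ of $J_\theta(z)$ does not depend on $z$, and $J_\theta(z)$ depends on $z$ only through $J'z$.

This is immediate from the definitions. It follows that $J_\theta$ is constant on each *leaf* $z+\ker J_\theta(z)$, and that the leaves partition $\mathbb R^m$.

**(J2)** The weights $\omega_i$ are constant on each leaf.

For cross-attention this follows from (3.1). For self-attention, let $X\in\ker J_\theta(Z)$ and $Y=X^\top\psi(ZB)$. The last $n-H$ rows of $Y$ vanish, and $B^\top Y=(XB)^\top\psi(ZB)=0$. Since the top block of $B$ is invertible, $Y=0$. So (3.1) takes the same value at $Z$ and $Z+X$.

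**(J3)** For almost every $z$, we have $\ker J_\theta(z)\oplus\Sigma=\mathbb R^m$.

By dimension, it suffices to show that the intersection is zero. When $\psi(0)$ has more rows than columns, the determinant of the top block of $\psi(Z_QB)$ is a polynomial that is nonzero at $z=0$. That block is therefore invertible almost everywhere. This settles cross-attention, where the two components can be checked separately.

For self-attention, let $X$ lie in the intersection. The equation $XB=0$ forces the bottom $d-H$ rows of $X$ to vanish. The equation $X^\top\psi(ZB)=0$, proved in (J2), then forces the top rows to vanish.

#### Part 2: The Moments of a Unit

**Lemma B.2 (Few Independent Moments).** Let $\rho_1,\dots,\rho_L$ be polynomials on $\mathbb R^m$ of degree at most $k$, where $k\ge1$. There is a matrix $\mathsf G(\theta)$ with $L$ rows and at most $Ck^\ell$ columns such that:

- its entries are polynomials in $\theta$ of degree at most $Ck$;
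- for every unit $F$ with regular parameter $\theta$, the vector $\big(\int_{\mathbb B}F\rho_i\big)_{i\in[L]}$ lies in its column space.

*Proof.* Write $F=g_0+\sum_{a=1}^mz_ag_a$, where each $g_a$ is a linear combination of the weights $\omega_i$. By (J2), the $g_a$ are bounded and constant on leaves.

It suffices to construct a matrix that works for $(\int_{\mathbb B}g\rho_i)_i$, for all bounded measurable $g$ constant on leaves, when $\deg\rho_i\le k+1$. We then place side by side the $m+1$ matrices obtained for $(\rho_i)_i$ and $(z_a\rho_i)_i$.

**Averaging over a Leaf.** Write $J=J_\theta(z)$ and $\delta=\det(JJ^\top)$. By (J3), $\delta\ne0$ almost everywhere. Where $\delta\ne0$, the orthogonal projection onto $\ker J$ is
$$\Pi=I-J^\top(JJ^\top)^{-1}J .$$
For $z\in\mathbb B$, the leaf through $z$ meets $\mathbb B$ in a $c$-dimensional ball with center $z^\circ=z-\Pi z$ and squared radius $\frac14-\|z^\circ\|_2^2$. By Pizzetti's formula, the average of a polynomial $\rho$ over this ball is
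$$\bar\rho(z)=\sum_{j\ge0}\gamma_j\big(\tfrac14-\|z^\circ\|_2^2\big)^j\,(\Delta_\Pi^j\rho)(z^\circ).\tag{B.1}$$
Here $\Delta_\Pi=\sum_{a,b}\Pi_{ab}\partial_a\partial_b$ with $\Pi$ held fixed, and $\gamma_j$ depends only on $j$ and $c$.

To check (B.1), take $\rho(z^\circ+x)=\langle y,x\rangle^e$. Both sides vanish for odd $e$. For even $e$, both are constant multiples of $(\text{radius})^e\|\Pi y\|_2^e$, and this determines $\gamma_{e/2}$.

Now slice $\mathbb R^m$ into translates of $\ker J'$. By (J1), the leaves inside one translate are parallel. Two applications of Fubini's theorem give
$$\int_{\mathbb B}g\rho_i=\int_{\mathbb B}g\bar\rho_i .\tag{B.2}$$
The right side is finite because an average satisfies $|\bar\rho_i|\le\sup_{\mathbb B}|\rho_i|$.

**Reducing to $\ell$ Variables.** Use (B.1) to define $\bar\rho_i$ wherever $\delta\ne0$, including outside $\mathbb B$. It depends only on $\Pi$ and $z^\circ$, so it is constant on entire leaves.

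It is also a polynomial in $(z,\Pi)$ of degree at most $3(k+1)$. Both $\delta$ and $\delta\Pi$ are polynomial in $(\theta,z)$, of bounded degree. Hence $\delta^{3(k+1)}\bar\rho_i$ is a polynomial in $(\theta,z)$ of degree at most $Ck$. Restrict it to $\zeta\in\Sigma$ and expand in monomials:
$$\big(\delta^{3(k+1)}\bar\rho_i\big)(\theta,\zeta)=\sum_\beta\mathsf G_{i\beta}(\theta)\,\zeta^\beta .$$
Since $\dim\Sigma=\ell$, there are at most $Ck^\ell$ indices $\beta$.

By (J3), the leaf through almost every $z$ contains a point $\zeta\in\Sigma$, and $\delta$ has the same nonzero value at both points. Therefore $(\bar\rho_i(z))_i=(\bar\rho_i(\zeta))_i$ lies in the column space of $\mathsf G(\theta)$. By (B.2), so does $(\int_{\mathbb B}g\rho_i)_i$. ∎

#### Part 3: Counting Sign Patterns

We use Warren's theorem [21] in the following form [22]. If $L\ge\nu$, then $L$ polynomials of degree at most $b$ in $\nu$ real variables realize at most $(8ebL/\nu)^\nu$ sign vectors in $\{-1,0,1\}^L$.

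**Localized Polynomials.** Let $\kappa$ be a large odd integer. Then $\sin(\kappa\arcsin t)$ is an odd polynomial of degree $\kappa$, so $\sin^2(\kappa\arcsin t)/t^2$ is a polynomial. It is at most $\min(\kappa^2,t^{-2})$ on $[-1,1]$, and at least $4\kappa^2/\pi^2$ for $|t|\le1/\kappa$. Dividing by its integral gives a polynomial probability density $\varphi$ on $[-1,1]$ with
$$\varphi(t)\le2\min\big(\kappa,\ 1/(\kappa t^2)\big).\tag{B.3}$$

Put $h=64m/\kappa$. By (B.3), the mass of $\varphi$ outside $[-h/4,h/4]$ is at most $16/(\kappa h)=1/(4m)$.

Let $x_1,\dots,x_L$ be the points of $h\mathbb Z^m$ with $x_i+[-h/2,h/2]^m\subset\mathbb B$. Then $L\asymp\kappa^m$. Define
$$\rho_i(z)=\prod_{a=1}^m\varphi(z_a-x_{i,a}).$$
These polynomials are nonnegative and have degree at most $k=2m\kappa$. Each has mass at least $3/4$ on $x_i+[-h/4,h/4]^m$, and at most $1/4$ on the rest of $\mathbb B$. Summing (B.3) over the grid in each coordinate gives
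$$\sum_i\rho_i\le C\kappa^m\quad\text{on }\mathbb B.\tag{B.4}$$

**A Sign Vector Far from All Networks.** Let $F$ be a sum of $M$ units with regular parameters $\theta_1,\dots,\theta_M$. By Lemma B.2,
$$\Big(\int_{\mathbb B}F\rho_i\Big)_i=\sum_{j=1}^M\mathsf G(\theta_j)\,y_j$$
for some vectors $y_j$.

Replace each power $\theta_{j,a}^e$, $1\le e\le Ck$, by a new independent variable. This only enlarges the set of possible vectors. Each coordinate is now a fixed polynomial of degree at most $u+1$ in the new variables and the entries of the $y_j$. The number of variables is
$$\nu\le CM(k^\ell+k)\le CM\kappa^{m-c}.$$

Choose a constant $\eta\in(0,1)$ with $\eta\log(8e(u+1)/\eta)<1/8$. Let $\kappa$ be the least odd integer above $C_0M^{1/c}$. For a sufficiently large constant $C_0$, we have $\nu\le\eta L$. By Warren's theorem, the moment vectors then have fewer than $e^{L/8}$ sign patterns.

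By Hoeffding's inequality, a uniform $\sigma\in\{\pm1\}^L$ differs from a given pattern in fewer than $L/4$ places with probability at most $e^{-L/8}$. A union bound gives one $\sigma$ such that every such $F$ satisfies
$$\sigma_i\int_{\mathbb B}F\rho_i\le0\quad\text{for at least }L/4\text{ indices }i.\tag{B.5}$$

**The Hard Target.** Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-\frac14,\frac14]^m$, and supported in $(-\frac12,\frac12)^m$. For a small constant $a_0>0$, the function
$$f(z)=a_0h^s\sum_i\sigma_i\,\chi\big((z-x_i)/h\big)$$
has all derivatives of order at most $s$ bounded by $1$. The mass bounds on $\rho_i$ give $\sigma_i\int_{\mathbb B}f\rho_i\ge a_0h^s/2$ for every $i$. With (B.4) and (B.5), this yields
$$\frac L4\cdot\frac{a_0h^s}{2}\le\sum_i\Big|\int_{\mathbb B}(f-F)\rho_i\Big|\le C\kappa^m\|f-F\|_{L_1(\mathbb B)} .$$
Since $L\asymp\kappa^m$ and $h\asymp M^{-1/c}$, we obtain $\|f-F\|_{L_1(\mathbb B)}\ge C^{-1}M^{-s/c}$.

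A unit depends continuously on $\theta$, uniformly on $\mathbb B$, and regular parameters are dense. So the bound holds for every sum of $M$ units. Place $f$ in one output entry and apply Proposition 3.1. Hölder's inequality extends the bound to every $p\ge1$. This finishes the proofs of Theorems 4.1 and 4.2. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 5.1

Let $F$ be an output entry of a network. All its derivatives grow at most polynomially. For $q\in\mathcal I_k$, Gaussian integration by parts and Propositions 3.1 and 3.3 give
$$\mathbb E[F\,\mathrm{He}(q)]=\mathbb E[q(\partial)F]=0 .$$
Thus $F$ is orthogonal to every $\mathrm{He}(\mathcal I_k)$, which proves the lower bound. A minor $q$ is multilinear, so $\mathrm{He}(q)=q$. This proves the statement about minors.

For the upper bound, note that $[q,\langle X,\cdot\rangle^k]=k!\,q(X)$. Hence
$$\mathcal I_k^\perp=\mathrm{span}\{\langle X,\cdot\rangle^k:\ \mathrm{rank}\,X\le2H\}.\tag{C.1}$$
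For $\|X\|_2=1$, we have $\mathrm{He}(\langle X,\cdot\rangle^k)=\mathrm{He}_k(\langle X,Z\rangle)$. So every element of the closed span of the spaces $\mathrm{He}(\mathcal I_k^\perp)$ is an $L_2$-limit of finite sums $\sum_jg_j(\langle X_j,Z\rangle)$ with $\mathrm{rank}\,X_j\le2H$. By truncation, the $g_j$ may be taken bounded and continuous.

Write $X_j=U_jw_j'^\top+w_j''B_j^\top$, where all four factors have $H$ columns. Then $\langle X_j,Z\rangle$ is a function of $(Z^\top U_j,ZB_j)$. Proposition 3.2 and dominated convergence show that each such finite sum is an $L_2$-limit of networks. ∎

### C.2 Proof of Corollary 5.1.1

For $\pi\in S_k$, let $z_\pi=\prod_{i\le k}z_{i,\pi(i)}$. These monomials are orthonormal in $\mathcal H_k$, and $\mathrm{He}(z_\pi)=z_\pi$. Let $\mathcal W$ be their span, identified with the real functions on $S_k$.

The orthogonal projection of $q\in\mathcal H_k$ onto $\mathcal W$ is the coefficient of $a_1\cdots a_kb_1\cdots b_k$ in $q(\mathrm{diag}(a)\,Z\,\mathrm{diag}(b))$. Scaling rows and columns does not increase rank, so this projection preserves $\mathcal I_k$. Being self-adjoint, it commutes with the projection onto $\mathcal I_k$. Therefore the projection of $z_{\rm id}$ onto $\mathcal I_k^\perp$ equals its projection onto
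$$\mathcal V:=\mathcal W\cap\mathcal I_k^\perp=\mathrm{proj}_{\mathcal W}\,\mathcal I_k^\perp .$$

A matrix has rank at most $2H$ exactly when its entries are $\langle x_i,y_j\rangle$ for vectors $x_i,y_j\in\mathbb R^{2H}$. By (C.1), $\mathcal V$ is spanned by the functions
$$\pi\mapsto\prod_{i\le k}\langle x_i,y_{\pi(i)}\rangle .$$
Pure tensors span $(\mathbb R^{2H})^{\otimes k}$. So $\mathcal V$ is the space of matrix coefficients of $S_k$ acting on this tensor power by permuting factors.

By Schur–Weyl duality, the irreducible constituents of this action are those indexed by partitions $\lambda$ of $k$ with at most $2H$ rows. Hence $\dim\mathcal V=\sum_\lambda(\dim\lambda)^2$, summed over these partitions. By the Robinson–Schensted correspondence [17], this sum counts the permutations with no decreasing subsequence longer than $2H$. Reversing permutations gives
$$\dim\mathcal V=k!\,\Pr[\mathrm{LIS}_k\le2H].$$

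Finally, $\mathcal V$ is invariant under left translations, which permute the basis $(z_\pi)$ transitively. All diagonal entries of the projection onto $\mathcal V$ are therefore equal. Taking the trace gives $\|\mathrm{proj}_{\mathcal V}z_{\rm id}\|^2=\dim\mathcal V/k!$. By Theorem 5.1,
$$\mathcal R_H(z_{\rm id})=1-\dim\mathcal V/k!=\Pr[\mathrm{LIS}_k>2H].\qquad∎$$
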